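# The Exact Worst-Case Rate of the Stochastic Primal-Dual Coordinate Method for Nonlinear Convex Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate methods can handle coupling constraints by updating a multiplier after each block. The stochastic primal-dual coordinate (SPDC) method of Zhu and Zhao for nonlinear convex cone programs (NCCP) takes a full multiplier step and projects it onto a ball. Its known rates are slower than $t^{-1/2}$. This paper determines its true rate. With $N\ge4$ blocks and the best constant step size, the worst-case expected error after $t$ iterations is
$$(1+o(1))\,R\tau\mu\sqrt{(N-3)/t},$$
where $R$ bounds the initial distance to a solution, $\tau$ is the Lipschitz constant of the constraint, and $\mu$ is the radius of the ball. The constant is exact and does not involve the objective. No penalty parameter, admissible step sequence or averaging scheme improves on the order $t^{-1/2}$. The results extend to partially damped multiplier steps, and the analysis also doubles the known almost sure exponent.

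## 1. Introduction

Randomized block coordinate methods are attractive for large problems because each iteration changes only one block of variables. When constraints couple the blocks, the block update is usually followed by an ascent step of length $\rho$ on an augmented Lagrangian with penalty $\gamma$. We study this scheme for the NCCP
$$\text{(P):}\qquad \min\ F(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)\in-\mathbf C,\quad u\in\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N,$$
where $\mathbf C$ is a closed convex cone, and $J=\sum_iJ_i(u_i)$ and $\Theta=\sum_i\Theta_i(u_i)$ may be nonsmooth.

Most analyses damp the multiplier step. For linear constraints, Gao, Xu and Zhang [6] obtained an expected $O(1/t)$ rate with $\rho=\gamma/N$, and Zhu and Zhao [15] allowed $\rho<2\gamma/(2N-1)$. Xu [12] treated smooth inequality constraints, and Zhu and Zhao [14] treated cone constraints with $\rho=\gamma/(2N-1)$. Saddle point methods reach the same rate through an extrapolation of size $N$ [2, 7]. Sun, Luo and Ye [11] observed numerically that independently randomized ADMM can diverge.

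The SPDC method of Zhu and Zhao [13] is different. It keeps the full step $\rho=\gamma$ of the auxiliary problem principle [3], confines the multiplier to a ball, and uses small primal steps. With steps $k^{-\alpha}$, $1/2<\alpha<1$, they obtain the rates $O(t^{-(1-\alpha)})$ in expectation and $O(t^{-(1-\alpha)/2})$ almost surely. We know of no lower bound for this method. This raises a natural question: *what exactly does it cost to bound the multiplier instead of damping it?*

In this paper we answer it. Put $\kappa=N-1-2\gamma/\rho$, so that $\kappa=N-3$ for SPDC. If $\kappa>0$, the worst-case error with step $h/\sqrt t$ is asymptotically
$$\Big(\frac{NR^2}{2h}+\frac{\kappa\tau^2\mu^2h}{2N}\Big)\frac1{\sqrt t},$$
and the best constant step gives $R\tau\mu\sqrt{\kappa/t}$. This has the form of the classical stochastic subgradient bound [9], although the sampling noise of SPDC vanishes at a saddle point. The reason is that the noise can sustain an oscillation of the multiplier as large as the ball permits.

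The paper is arranged as follows. Sections 2 and 3 give the preliminaries and the method. Section 4 proves the descent inequalities, and Section 5 derives upper bounds. Section 6 gives a lower bound for variable step sizes. Section 7 establishes the exact constant.

## 2. Preliminaries

### 2.1. Notations and assumptions

Let $\Pi$ be the projection onto the conjugate cone $\mathbf C^*$, and $\mathcal P_\mu$ the projection onto $\mathfrak B_\mu=\{p:\|p\|\le\mu\}$. The Lagrangian is $L(u,p)=F(u)+\langle p,\Theta(u)\rangle$. We fix $\mu>1$ and positive numbers $R,\tau,B_G,c_1,c_2$.

**Assumption 1.**

(i) The sets $\mathbf U_i$ are closed and convex, and $L$ has a saddle point $(u^*,p^*)$ on $\mathbf U\times\mathbf C^*$ with $\|p^*\|\le\mu-1$.

(ii) $J$ is convex and l.s.c. At each $u\in\mathbf U$ it has a subgradient of norm at most $c_1\|u-u^*\|+c_2$.

(iii) $G$ is convex, $\nabla G$ is $B_G$-Lipschitz, and $\|\nabla G(u^*)\|\le c_2$.

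(iv) $\Theta$ is $\mathbf C$-convex and $\tau$-Lipschitz on $\mathbf U$.

With $F^*=F(u^*)$, we measure the error by
$$\mathcal G(u)=\max_{p\in\mathbf C^*\cap\mathfrak B_\mu}L(u,p)-F^*=F(u)-F^*+\mu\operatorname{dist}_{-\mathbf C}(\Theta(u)).$$
Since $L(u,p^*)\ge F^*$, we have $\operatorname{dist}_{-\mathbf C}(\Theta(u))\le\mathcal G(u)$ and $|F(u)-F^*|\le\mu\mathcal G(u)$. The letters $c,C$ denote positive constants that do not depend on $t$ or on the step sizes.

### 2.2. The augmented Lagrangian

We have $L_\gamma(u,p)=F(u)+\varphi(\Theta(u),p)$, where
$$\varphi(\theta,p)=\max_{q\in\mathbf C^*}\Big\{\langle q,\theta\rangle-\frac1{2\gamma}\|q-p\|^2\Big\}.$$
The function $\varphi$ is convex in $\theta$, with $\gamma$-Lipschitz gradient $\Pi(p+\gamma\theta)$. It is concave in $p$, with gradient $[\Pi(p+\gamma\theta)-p]/\gamma$ (see [3]). Choosing $q=p^*$ gives
$$L_\gamma(u,p)\ge F^*-2\mu^2/\gamma\qquad(u\in\mathbf U,\ p\in\mathfrak B_\mu).\tag{2.1}$$

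### 2.3. Concentration inequalities

Let $Y_k$ be real martingale differences with $|Y_k|\le b_k\le b$, and let $V$ be the sum of their conditional variances. Azuma's inequality and Freedman's inequality [4] state that
$$\mathbb P\Big(\Big|\sum Y_k\Big|\ge a\Big)\le2e^{-a^2/(2\sum b_k^2)},\qquad \mathbb P\Big(\Big|\sum Y_k\Big|\ge a,\ V\le v\Big)\le2e^{-a^2/(2v+2ab)}.$$
Lévy's inequality [8] states that a 1-Lipschitz function of a uniform point on the unit sphere of $\mathbf R^n$ differs from its mean by more than $a$ with probability at most $Ce^{-cna^2}$.

## 3. Stochastic primal-dual coordinate method

We use the Euclidean core function. Let $0<\rho\le\gamma$, and set
$$\lambda=\gamma/\rho,\qquad\kappa=N-1-2\lambda.$$
Step sizes $\epsilon_k>0$ are deterministic and nonincreasing. They are *admissible* if $\epsilon_0\le N/(\gamma\tau^2)$. This includes all the sequences allowed in [13] for this core function.

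**Algorithm 1** (SPDC is the case $\rho=\gamma$). Take $u^0\in\mathbf U$ with $\|u^0-u^*\|\le R$, and $p^0\in\mathbf C^*\cap\mathfrak B_\mu$. For $k=0,1,\dots$:

1. Set $q^k=\Pi(p^k+\gamma\Theta(u^k))$ and $f_k(u)=\langle\nabla G(u^k),u\rangle+J(u)+\langle q^k,\Theta(u)\rangle$.
2. Draw $i(k)$ uniformly from $\{1,\dots,N\}$. Obtain $u^{k+1}$ from $u^k$ by replacing block $i(k)$ with the same block of
$$\hat u^k=\arg\min_{u\in\mathbf U}\Big\{f_k(u)+\frac1{2\epsilon_k}\|u-u^k\|^2\Big\}.$$
3. Set $q^{k+1/2}=\Pi(p^k+\gamma\Theta(u^{k+1}))$, $r^k=(q^{k+1/2}-p^k)/\gamma$ and $p^{k+1}=\mathcal P_\mu(p^k+\rho r^k)$.

The output is $\bar u_t=S_t^{-1}\sum_{k<t}\epsilon_ku^{k+1}$, where $S_t=\sum_{k<t}\epsilon_k$.

**Definition 3.1.** The worst-case error $\mathcal E(t,\epsilon)$ is the supremum of $\mathbb E\,\mathcal G(\bar u_t)$ for $\epsilon_k\equiv\epsilon$. It is taken over all problems with $N$ blocks, of any dimension, that satisfy Assumption 1, and over all starting points allowed above.

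Write $\mathbb E_k$ for the expectation over $i(k)$ given the past. Put $\Delta_k=\|u^{k+1}-u^k\|$ and $\hat\Delta_k=\|\hat u^k-u^k\|$. Every block-additive function $\psi$ satisfies
$$N\,\mathbb E_k[\psi(u^{k+1})-\psi(u^k)]=\psi(\hat u^k)-\psi(u^k).\tag{3.1}$$
In particular, $\hat\Delta_k^2=N\mathbb E_k\Delta_k^2$.

## 4. Convergence analysis

Let $M_k(v)=\min_{u\in\mathbf U}\{f_k(u)+\|u-v\|^2/(2\epsilon_k)\}$, and define
$$D_k=f_k(u^k)-f_k(u^{k+1}),\qquad W_k=f_k(u^k)-M_k(u^k),$$
$$Z_k=\max_{p\in\mathbf C^*\cap\mathfrak B_\mu}\Big\{L(u^{k+1},p)-F^*+\frac{\|p-p^{k+1}\|^2-\|p-p^k\|^2}{2\rho}\Big\}.$$
Here $W_k$ is a regularized gap function in the sense of Fukushima [5]. Strong convexity of the subproblem gives, for $u\in\mathbf U$,
$$f_k(\hat u^k)-f_k(u)\le\frac1{2\epsilon_k}\big(\|u^k-u\|^2-\|\hat u^k-u\|^2-\hat\Delta_k^2\big).\tag{4.1}$$
With $u=u^k$ we get
$$f_k(u^k)-f_k(\hat u^k)\ge\hat\Delta_k^2/\epsilon_k,\qquad W_k\ge\hat\Delta_k^2/(2\epsilon_k).\tag{4.2}$$

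Statements (i)–(iii) below follow the pattern of [6, 14]. Statement (iv) is the additional estimate needed for the exact constant.

**Lemma 4.1 (Descent inequalities).** *Under Assumption 1,*

(i) $\mathbb E_k[L(u^{k+1},q^k)-F^*]\le\mathbb E_k\big[(N-1)D_k+\frac{B_G}2\Delta_k^2+\frac N{2\epsilon_k}(\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2-\Delta_k^2)\big]$;

(ii) $Z_k\le L(u^{k+1},q^k)-F^*-(\gamma-\frac\rho2)\|r^k\|^2+\gamma\tau\Delta_k(\|r^k\|+\tau\Delta_k)$;

(iii) $D_k\le L_\gamma(u^k,p^k)-L_\gamma(u^{k+1},p^{k+1})+\rho\|r^k\|^2+\frac{B_G+\gamma\tau^2}2\Delta_k^2$;

(iv) $D_k\le W_k-W_{k+1}+\Delta_k^2/\epsilon_k+\ell_k\hat\Delta_{k+1}$, *where* $\ell_k=(B_G+\gamma\tau^2)\Delta_k+\rho\tau\|r^k\|$.

*Proof.* (i) Convexity of $G$ and $L(u^*,q^k)\le F^*$ give $L(u^k,q^k)-F^*\le f_k(u^k)-f_k(u^*)$. By (3.1), the right side equals $N\mathbb E_kD_k+f_k(\hat u^k)-f_k(u^*)$. Apply (4.1) with $u=u^*$, use (3.1) again, and add
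$$L(u^{k+1},q^k)\le L(u^k,q^k)-D_k+\tfrac{B_G}2\Delta_k^2.$$

(ii) Let $p\in\mathbf C^*\cap\mathfrak B_\mu$. The variational inequality for the projection $q^{k+1/2}$ and the nonexpansiveness of $\mathcal P_\mu$ give
$$\begin{aligned}\langle p-q^{k+1/2},\Theta(u^{k+1})\rangle&\le\langle p-p^k,r^k\rangle-\gamma\|r^k\|^2\\&\le\frac{\|p-p^k\|^2-\|p-p^{k+1}\|^2}{2\rho}-\Big(\gamma-\frac\rho2\Big)\|r^k\|^2.\end{aligned}$$
Put $e=q^{k+1/2}-q^k$, so that $\|e\|\le\gamma\tau\Delta_k$. The variational inequality for $q^k$ gives $\langle e,\Theta(u^k)\rangle\le\langle e,q^k-p^k\rangle/\gamma\le\langle e,r^k\rangle$. Hence $\langle e,\Theta(u^{k+1})\rangle\le\gamma\tau\Delta_k(\|r^k\|+\tau\Delta_k)$. Add the two estimates.

(iii) By smoothness, $L_\gamma(u^{k+1},p^k)\le L_\gamma(u^k,p^k)-D_k+\frac{B_G+\gamma\tau^2}2\Delta_k^2$. By concavity, replacing $p^k$ with $p^{k+1}$ on the left adds at most $\langle r^k,p^{k+1}-p^k\rangle\le\rho\|r^k\|^2$.

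(iv) The function $f_{k+1}-f_k$ is $\ell_k$-Lipschitz and $\epsilon_{k+1}\le\epsilon_k$. Therefore
$$W_{k+1}\le f_k(u^{k+1})-f_k(\hat u^{k+1})-\frac{\hat\Delta_{k+1}^2}{2\epsilon_k}+\ell_k\hat\Delta_{k+1}\le f_k(u^{k+1})-M_k(u^{k+1})+\ell_k\hat\Delta_{k+1}.$$
The envelope $M_k$ is convex, with gradient $(u^k-\hat u^k)/\epsilon_k$ at $u^k$. Thus $M_k(u^{k+1})\ge M_k(u^k)-\Delta_k^2/\epsilon_k$, which proves (iv). ∎

For $0<\nu\le1/2$, set
$$B_\nu=(N+\lambda)\Big(B_G+\frac{\gamma\tau^2}\nu\Big),\qquad\omega_k=\max\Big\{\frac\kappa2+\nu,-\frac N2\Big\}+N^2B_\nu\epsilon_k.$$

**Proposition 4.2 (Global estimate).** *Let Assumption 1 hold and $\epsilon_0\le1/(2B_\nu)$. There is an adapted sequence $X_k$ with $X_0\le NR^2/2+C\epsilon_0$ such that*

(i) $X_t\ge\frac N2\|u^t-u^*\|^2+S_t\mathcal G(\bar u_t)+\frac{\nu\rho}2\sum_{k<t}\epsilon_k\|r^k\|^2$;

(ii) $\mathbb E_kX_{k+1}\le X_k+\omega_k\mathbb E_k\Delta_k^2$;

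(iii) $\hat\Delta_k^2\le C\epsilon_k^2(1+X_k)$.

*The constant $C$ is independent of $\nu$ and uniform over the problems of Definition 3.1.*

*Proof.* Let $a_1=\min\{N-1,\lambda-\frac12-\nu\}\ge0$ and $a_2=N-1-a_1$. By (2.1) and (4.2),
$$H_k=a_1\big(L_\gamma(u^k,p^k)-F^*+2\mu^2/\gamma\big)+a_2\big(W_k-B_\nu\hat\Delta_k^2\big)\ge0.$$
Define
$$X_t=\frac N2\|u^t-u^*\|^2+\epsilon_tH_t+\sum_{k<t}\epsilon_k\Big(Z_k+\frac{\nu\rho}2\|r^k\|^2\Big)+\frac{2\epsilon_0\mu^2}\rho.$$

(i) Use the same $p$ in every $Z_k$. Since the steps are nonincreasing, summation by parts and convexity give $\sum_{k<t}\epsilon_kZ_k\ge S_t[L(\bar u_t,p)-F^*]-2\epsilon_0\mu^2/\rho$. Maximize over $p$.

(ii) Combine (i) and (ii) of Lemma 4.1, and write $(N-1)D_k=a_1D_k+a_2D_k$. Bound the first part by Lemma 4.1(iii) and the second by Lemma 4.1(iv).

The coefficient of $\|r^k\|^2$ is then at most $-\nu\rho$. The coefficient of $\Delta_k^2/\epsilon_k$ is $a_2-N/2=\max\{\kappa/2+\nu,-N/2\}$. By Young's inequality, the other nontelescoping terms total at most
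$$\tfrac{\nu\rho}2\|r^k\|^2+B_\nu(\Delta_k^2+a_2\hat\Delta_{k+1}^2).$$
The definition of $H_k$ replaces $\hat\Delta_{k+1}^2$ here by $\hat\Delta_k^2=N\mathbb E_k\Delta_k^2$, and $1+a_2N\le N^2$. Multiply by $\epsilon_k$ and use $\epsilon_{k+1}H_{k+1}\le\epsilon_kH_{k+1}$.

(iii) Since $\Pi(\gamma\Theta(u^*))=0$, we have $\|q^k\|\le\mu+\gamma\tau\|u^k-u^*\|$. Assumption 1 then gives
$$f_k(u^k)-f_k(\hat u^k)\le C(1+\|u^k-u^*\|)\hat\Delta_k,$$
and (4.2) proves (iii). The same bounds give $H_0\le C$, and hence the bound on $X_0$. ∎

## 5. Almost sure and expected convergence rates

**Theorem 5.1 (Convergence rates).** *Let Assumption 1 hold, and let $c$ be sufficiently small.*

(i) *If $\epsilon_k=c(k+1)^{-\alpha}$ with $1/2<\alpha<1$, then $\mathcal G(\bar u_t)=O(t^{-(1-\alpha)})$ almost surely and in expectation.*

(ii) *If $\kappa<0$ and $\epsilon_k\equiv c$, then $\mathcal G(\bar u_t)=O(1/t)$ almost surely and in expectation.*

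(iii) *If $\kappa=0$, then $\mathcal E(t,ct^{-2/5})=O(t^{-3/5})$.*

*Proof.* By Proposition 4.2,
$$(1+X_t)\exp\Big(-C\sum_{k<t}\omega_k^+\epsilon_k^2\Big)\tag{5.1}$$
is a nonnegative supermartingale. It is therefore bounded in expectation and almost surely, so it suffices to bound the exponent.

In (i), the steps are square summable. In (ii), take $\nu=\min\{1/2,-\kappa/4\}$, which makes $\omega_k\le0$. In (iii), take $\nu=t^{-1/5}/2$, which makes $\omega_k=O(t^{-1/5})$. ∎

From now on we assume $\kappa>0$, and we write
$$\Phi(h)=\frac{NR^2}{2h}+\frac{\kappa\tau^2\mu^2h}{2N}.$$

**Theorem 5.2 (Upper bound independent of the objective).** *If $\epsilon=\epsilon(t)$ satisfies $\epsilon\sqrt t\to h\in(0,\infty)$, then $\limsup\sqrt t\,\mathcal E(t,\epsilon)\le\Phi(h)$.*

*Proof.* Fix $\nu$. By (5.1), $\mathbb EX_k\le C$ for $k\le t$. Proposition 4.2 gives $\sum_{k<t}\mathbb E\|r^k\|^2=O(\sqrt t)$ and $\sum_{k<t}\mathbb E\Delta_k^2=O(1)$. Since $\|q^k\|\le\mu+\gamma\|r^k\|+\gamma\tau\Delta_k$, we obtain
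$$\sum_{k<t}\mathbb E\|q^k\|^2\le(\mu^2+o(1))\,t.$$
By (3.1) and (4.2),
$$N\mathbb E_k[F(u^{k+1})-F(u^k)]\le-\frac{\hat\Delta_k^2}\epsilon+\tau\|q^k\|\hat\Delta_k+\frac{B_G}2\hat\Delta_k^2\le-\frac{1-\epsilon B_G}{2\epsilon}\hat\Delta_k^2+\frac{\epsilon\tau^2}2\|q^k\|^2.$$
Convexity gives $F(u^0)-\mathbb EF(u^t)\le C\,\mathbb E\|u^t-u^0\|\le C$. Summing over $k$ yields
$$\sum_{k<t}\mathbb E\Delta_k^2\le h^2\tau^2\mu^2/N+o(1).$$
Proposition 4.2 now shows that, uniformly over all problems,
$$\epsilon t\,\mathbb E\,\mathcal G(\bar u_t)\le\frac{NR^2}2+\Big(\frac\kappa2+\nu\Big)\frac{h^2\tau^2\mu^2}N+o(1).$$
Let $t\to\infty$ and then $\nu\to0$. ∎

## 6. Lower bound for variable step sizes

Our examples have $J=0$ and linear equality constraints. We analyze them by averaging over fast rotations, a standard method in the perturbation theory of Lyapunov exponents [1, 10].

### 6.1. The iteration near a saddle point

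Split $v\in\mathbf R^{Nd}$ into $N$ blocks of size $d$. Let $P_i$ project onto block $i$, and put $Q_i=NP_i-I$ and $Q=Q_{i(k)}$. Then
$$\mathbb E_kQ=0,\qquad\operatorname{tr}Q_i=0,\qquad Q_i^2=(N-1)I+(N-2)Q_i.$$

**Lemma 6.1 (Choice of the constraint).** *Fix $\theta\in(0,1]$ and $\eta\in(0,1/2]$, and let $m=\lfloor\theta Nd\rfloor$. For large $d$ there are an orthonormal basis $(e_j)$ and numbers $\sigma_1,\dots,\sigma_m\in[1-\eta,1]$ with the following properties, where $\mathcal S=\operatorname{span}(e_1,\dots,e_m)$ and $\mathcal K=\mathcal S^\perp$:*

(i) $|\langle e_j,Q_ie_l\rangle|\le d^{-1/3}$ *for all $i,j,l$;*

(ii) $\|P_{\mathcal S}Q_ie_j\|^2\to\theta(N-1)$ *and* $\|P_{\mathcal K}Q_ie_j\|^2\to(1-\theta)(N-1)$ *as $d\to\infty$, uniformly in $i$ and $j\le m$;*

(iii) $|\sum_jn_j\sigma_j|\ge m^{-5}$ *for all integers $n_j$ with $1\le\sum_j|n_j|\le4$.*

*Proof.* Choose the basis uniformly at random. The vectors $e_j$ and $(e_j\pm e_l)/\sqrt2$, $j\ne l$, are uniform on the sphere, where $\langle e,Q_ie\rangle$ has mean zero. Lévy's inequality and a union bound give (i), and hence $\|Q_ie_j\|^2\to N-1$.

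Given $e_j$, the vector $(\langle e_l,Q_ie_j\rangle)_{l\ne j}$ is uniform on a sphere, so the same argument gives (ii). For (iii), choose the $\sigma_j$ independently and uniformly. The failure probability is at most $2(2m+1)^4m^{-5}/\eta$. ∎

We use the coordinates $(e_j)$ and put $T=\operatorname{diag}(\sigma_j)$. Consider the constraint $\tau_0TP_{\mathcal S}v=0$, with multiplier $w$. For a step $\epsilon$, set
$$\delta=\tau_0\sqrt{\rho\epsilon/N},\qquad x=\sqrt{N\rho/\epsilon}\;P_{\mathcal S}v,\qquad\zeta=w+\mathrm ix.$$
Before the projection $\mathcal P_\mu$, one iteration reads
$$x'=x-\delta P_{\mathcal S}(I+Q)\big[Tw+\lambda\delta T^2x+\nabla_vG/\tau_0\big],\qquad w'=w+\delta Tx'.\tag{6.1}$$

Suppose that $\zeta$ is bounded, that $P_{\mathcal S}\nabla_vG=\tau_0\delta\beta x$ with $\beta\in[0,1]$, and that $\|P_{\mathcal K}\nabla_vG\|\le\delta$. Write $\doteq$ for equality up to a term of size $O(\delta^2)$ with conditional mean $O(\delta^3)$, uniformly in $d$. With $b=P_{\mathcal S}QTw$, expanding (6.1) gives
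$$e^{\mathrm i\delta T}\zeta'\doteq\zeta-\mathrm i\delta b+\delta^2\Big(-\frac\lambda2T^2\zeta+\frac{\lambda-1}2T^2\bar\zeta-\mathrm i\beta x\Big),\tag{6.2}$$
$$\|\zeta'\|^2\doteq\|\zeta\|^2-2\delta\langle x,b\rangle+\delta^2\big(\Gamma-2\beta\|x\|^2\big),\tag{6.3}$$
where $\Gamma=\mathbb E_k\|b\|^2-\lambda\|T\zeta\|^2+(\lambda-1)\operatorname{Re}\sum_j\sigma_j^2\zeta_j^2$.

Assign the frequency $-\sigma_j$ to $\zeta_j$ and $\sigma_j$ to $\bar\zeta_j$, and add frequencies in products. A term of frequency zero is *resonant*. Lemma 6.1 has two consequences.

- **(R1)** For a real matrix $A$, the resonant part of $\|ATw\|^2$ is $\frac12\sum_j\|Ae_j\|^2\sigma_j^2|\zeta_j|^2$.
- **(R2)** Let each $a_j$ be a sum of at most two terms of frequency $\pm\sigma_j$ and modulus at most $|\zeta_j|$. In a resonant term of $|\sum_ja_jb_j|^2$, the four indices coincide in pairs. These terms therefore have total modulus at most $Cd^{-2/3}\|\zeta\|^4$.

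**Lemma 6.2 (Growth of the oscillation).** *Take $\theta=1$, $\eta=1/2$ and $\nabla_vG=0$. There are $d$, $\bar\delta\in(0,1)$ and a real quartic form $g_1$ such that $\Lambda_\delta(\zeta)=\log\|\zeta\|^2+\delta g_1(\zeta)/\|\zeta\|^4$ satisfies*
$$\mathbb E_k\Lambda_\delta(\zeta')\ge\Lambda_\delta(\zeta)+c\delta^2,\qquad|\Lambda_\delta(\zeta')-\Lambda_\delta(\zeta)|\le C\delta$$
*for all $\zeta\ne0$ and $0<\delta\le\bar\delta$.*

*Proof.* By homogeneity, assume $\|\zeta\|=1$. By (6.3),
$$\mathbb E_k\log\|\zeta'\|^2=\delta^2g_0(\zeta)+O(\delta^3),\qquad g_0=\|\zeta\|^2\Gamma-2\mathbb E_k\langle x,b\rangle^2.$$
Since $\mathbb E_kQ^2=(N-1)I$, (R1) shows that the resonant part of $\Gamma$ is $\frac\kappa2\|T\zeta\|^2$. By (R2), we can fix $d$ so that the resonant part $\bar g_0$ of $g_0$ is at least $\kappa\|\zeta\|^4/16$.

Divide each monomial of $\bar g_0-g_0$ by $\mathrm i$ times its frequency. The result is a real quartic form $g_1$ whose derivative along the rotation $s\mapsto e^{-\mathrm isT}\zeta$ is $\bar g_0-g_0$. Since $\mathbb E_k\zeta'=\zeta-\mathrm i\delta T\zeta+O(\delta^2)$, the mean increment of $\Lambda_\delta$ is $\delta^2\bar g_0+O(\delta^3)$. The second estimate follows from $\|\zeta'-\zeta\|\le C\delta$. ∎

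### 6.2. The effect of the ball

Take the constraint of Lemma 6.2 with $\tau_0=\bar\delta\tau$, so that admissible steps give $\delta_k\le\bar\delta$. Append a scalar $z$ to the first block. For small $s>0$, consider
$$(\mathrm P_s):\qquad\min\ -(\mu-1)sz\quad\text{s.t.}\quad\tau_0Tv=0,\quad sz=0,\quad z\in[-R,R].$$
Let $y$ be the multiplier of $sz=0$. The saddle point is $(v,z,w,y)=(0,0,0,\mu-1)$, and Assumption 1 holds. Start from $v^0=0$, $z^0=R$, $y^0=0$ and $\|w^0\|=\mu/2$.

The two constraints interact only through $\mathcal P_\mu$, which multiplies both multipliers by a factor $\chi_k\in(0,1]$. With $\iota=\rho sR$, we have
$$x^{k+1}=(\delta_k/\delta_{k+1})x',\qquad w^{k+1}=\chi_kw',\qquad|y^{k+1}|\le\chi_k(|y^k|+\iota).\tag{6.4}$$
The growth of $w$ forces repeated projections, and these keep $y$ small.

**Lemma 6.3 (Suppression of the second multiplier).** *If $\bar\delta$ is small enough, then $\sum_{k<t}\delta_k^2\,\mathbb E|y^k|\le C\iota t$. For fixed $\lambda$, the constant is independent of $s$ and $\gamma$.*

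*Proof. Step 1.* Multiplying $x$ or $w$ by $a>0$ changes $g_1/\|\zeta\|^4$ by at most $C|\log a|$. Enlarging $x$ does not decrease $\|\zeta\|$, and $\delta_{k+1}\log(\delta_k/\delta_{k+1})\le\delta_k-\delta_{k+1}$. Hence, for some $C_1$,
$$\Lambda_{\delta_{k+1}}(\zeta^{k+1})\ge\Lambda_{\delta_k}(\zeta')+C_1\log\chi_k-C_1(\delta_k-\delta_{k+1}).$$
For a small fixed $\alpha\le1/C_1$, put
$$\phi_k=e^{-\alpha[\Lambda_{\delta_k}(\zeta^k)-C_1\delta_k]},\qquad A_k=e^{-\alpha[\Lambda_{\delta_k}(\zeta')-\Lambda_{\delta_k}(\zeta^k)]}.$$
Then $\phi_k\asymp\|\zeta^k\|^{-2\alpha}$ and $A_k\ge1/2$. By Lemma 6.2, there is $c_0>0$ with
$$\chi_k\phi_{k+1}\le A_k\phi_k,\qquad\mathbb E_kA_k\le1-2c_0\delta_k^2,\qquad|A_k-1|\le C\delta_k.\tag{6.5}$$
Indices with $c_0\delta_k^2<2\iota/\mu$ contribute at most $C\iota t$ to the sum in the lemma. They form a final segment, so we may assume that there are none.

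*Step 2.* We show that $\mathbb E\phi_k\le C$. Let $\Psi_k=\phi_k\max\{|y^k|,\mu/2\}$. If $\chi_k<1$ and $|y^{k+1}|<\mu/2$, then $\|w^{k+1}\|\ge\mu/2$, so $\Psi_{k+1}$ is at most a constant $C_2$. We take $C_2\ge\Psi_0$. In every other case, (6.4) and (6.5) give $\Psi_{k+1}\le(1+2\iota/\mu)A_k\Psi_k$.

The nondecreasing $C^1$ function $\psi(a)=(a-C_2)_+^2/a$ satisfies $a\psi'\ge\psi$ and $a^2\psi''\le2C_2$. Taylor's formula therefore gives
$$\mathbb E_k\psi(\Psi_{k+1})\le(1-c_0\delta_k^2)\psi(\Psi_k)+C\delta_k^2.$$
By induction, $\mathbb E\psi(\Psi_k)\le C$, and so $\mathbb E\phi_k\le C$.

Equations (6.4) and (6.5) also give $|y^{k+1}|\phi_{k+1}\le(|y^k|+\iota)A_k\phi_k$. Taking expectations and summing, we get
$$\sum_{k<t}\delta_k^2\,\mathbb E\big[(|y^k|+\iota)\phi_k\big]\le C\iota t.\tag{6.6}$$

*Step 3.* It remains to treat the times at which $x^k$ is large. Let $\pi(x)=Tx/\sqrt{1+\|Tx\|^2}$ and $I_k=\delta_k\langle w^k,\pi(x^k)\rangle$. For small $\bar\delta$, (6.1) gives
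$$\langle w',\pi(x')\rangle-\langle w,\pi(x)\rangle\ge\delta(\|Tx'\|-1)-\mu\|x'-x\|\ge\delta(\|x\|/4-C_3).$$
For each vector $a$, the map $\delta\mapsto\delta\pi(a/\delta)$ is 1-Lipschitz. Consequently
$$\delta_k^2(\|x^k\|/4-C_3)\le I_{k+1}-I_k+\mu(\chi_k^{-1}-1)+\mu(\delta_k-\delta_{k+1}).$$

Multiply this by $|y^{k+1}|$ and sum. By (6.4), the sequence $|y^k|$ is bounded by $\iota t$ and has total variation at most $2\iota t$. Also $\sum_{k<t}|y^{k+1}|(\chi_k^{-1}-1)\le\iota t$. Since $|I_k|\le\mu$, summation by parts yields
$$\sum_{k<t}\delta_k^2|y^{k+1}|(\|x^k\|/4-C_3)\le C\iota t.$$

Finally, $1\le\|x^k\|/4-C_3+C\phi_k$, because $\phi_k$ is bounded below when $x^k$ is bounded. With (6.6), this gives $\sum_{k<t}\delta_k^2\mathbb E|y^{k+1}|\le C\iota t$. The lemma follows because $y^0=0$ and $\delta_k$ is nonincreasing. ∎

**Theorem 6.4 (Lower bound for all admissible steps and averages).** *Fix $\lambda$ with $\kappa>0$.*

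(i) *For each $t$ there is a linear program satisfying Assumption 1, of dimension independent of $t$, with the following property. For every $\gamma>0$ and every admissible step sequence, with probability at least $1/2$,*
$$\operatorname{dist}_{-\mathbf C}(\Theta(u))\ge c/\sqrt t\qquad\text{for all }u\in\operatorname{conv}\{u^0,\dots,u^t\}.$$
*The constant $c$ does not depend on $\gamma$.*

(ii) *For fixed $\gamma$ and admissible $\epsilon$, we have $\mathcal E(t,\epsilon)\ge c\epsilon$ and $\mathcal E(t,\epsilon)\ge c\min\{1,1/(\epsilon t)\}$.*

*Proof.* (i) When block 1 is drawn in $(\mathrm P_s)$, $z^{k+1}$ is the projection onto $[-R,R]$ of
$$z^k+\epsilon_ks(\mu-1-y^k-\gamma sz^k).$$
Hence
$$R-\min_{k\le t}z^k\le\sum_{k<t}\epsilon_ks(|y^k|+\gamma sR).\tag{6.7}$$
Since $\epsilon_k=N\delta_k^2/(\tau_0^2\rho)$, Lemma 6.3 bounds the expectation of the right side by $Cs^2Rt$. Take $s=c/\sqrt t$ with $c$ small. By Markov's inequality, with probability at least $1/2$ we have $z^k\ge R/2$ for all $k\le t$. Every convex combination then violates the constraint by at least $sR/2$.

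(ii) The second bound follows from (6.7) and $|y^k|\le\mu$, with $s=c\min\{1,1/(\epsilon t)\}$. For the first, expand $(R-z^{k+1})^2$, take expectations and sum. This gives
$$(\mu-1)\sum_{k\le t}\mathbb E(R-z^k)\le2R\sum_{k\le t}(\mathbb E|y^k|+\gamma sR)+C\epsilon st\le Cst/\epsilon.$$
With $s=c\epsilon$ we obtain $\mathbb E\bar z_t\ge R/2$, so $\mathbb E\,\mathcal G(\bar u_t)\ge sR/2$. ∎

## 7. Exact worst-case rate

Let $\epsilon\sqrt t\to h\in(0,\infty)$. To match Theorem 5.2, we keep the multiplier just inside the ball and direct almost all the surplus noise into the null space of the constraint.

Fix a small $\eta>0$. In Lemma 6.1, take
$$d=\lceil\log^2t\rceil,\qquad\theta(N-1)=2\lambda+\eta^2.$$
Let $\tau_0=\tau$, so that $\delta\asymp t^{-1/4}$. Put $\xi=P_{\mathcal K}v$, and use the objective $G=G_1(P_{\mathcal S}v)+G_2(\xi)$ defined as follows.

- $G_1$ is the radial convex function with $G_1(0)=0$ and $\nabla G_1=\tau\delta\beta(\|x\|)x$. Here $\beta(a)=0$ for $a^2\le(1-5\eta)\mu^2$, $\beta(a)=\eta^2$ for $a^2\ge(1-4\eta)\mu^2$, and $\beta$ is affine in between. As a function of $v$, this gradient has Lipschitz constant at most $3\eta\rho\tau^2\le B_G$.
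- $G_2(\xi)=\sum_jg(\xi_j)$, where $g(0)=0$ and $g'(a)$ is the projection of $B_Ga$ onto $[-s',s]$, with $s=t^{-0.4}$ and $s'=t^{-0.3}$.

The saddle point is $(0,0)$ and Assumption 1 holds. For large $t$, the expansions (6.2) and (6.3) apply.

Put $\varrho_j=e^{-2\mathrm i\delta\sigma_j}(1-\lambda\delta^2\sigma_j^2)$. Choose $\zeta^0$ with $(\zeta_j^0)^2=\pm2(1-4\eta)\mu^2/m$ and
$$\max_{0\le k\le t}\Big|\sum_j\varrho_j^k(\zeta_j^0)^2\Big|=o(1).\tag{7.1}$$
Random signs achieve this by Azuma's inequality, because $m\asymp\log^2t$. Since $\|P_{\mathcal S}v^0\|=O(\sqrt\epsilon)$, we can take $\xi^0=(R-o(1))e_{m+1}$.

In this section, *with high probability* means that the failure probability decays faster than every power of $t$. An interval of at most $\delta^{-2}$ consecutive indices is *short*.

**Lemma 7.1 (The multiplier stays near the sphere).** *With high probability, $\mathcal P_\mu$ is never active before time $t$, and for all $k\le t$,*
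$$\|\zeta^k\|^2\ge2(1-7\eta)\mu^2,\qquad\max\{\|w^k\|^2,\|x^k\|^2\}\le(1-\eta)\mu^2.$$
*Moreover, with $C$ independent of $\eta$,*
$$\sum_{k<t}\mathbb E_k\|P_{\mathcal K}QTw^k\|^2\ge(\kappa-C\eta)\mu^2t.\tag{7.2}$$

*Proof.* Stop all sums at the first time when $\|w^k\|^2$ or $\|x^k\|^2$ exceeds $(1-\eta)\mu^2$. Steps have size $O(\delta)$, so $\mathcal P_\mu$ is inactive up to that time. By a union bound, the estimates below hold simultaneously for all indices and intervals up to that time.

*Step 1: nonresonant terms are negligible.* Let $\mathfrak m_k$ be a monomial of degree at most four in the variables $e^{\mathrm i\delta\sigma_jk}\zeta_j^k$ and their conjugates. By (6.2), its increments are $O(\delta)$ with conditional mean $O(\delta^2)$.

Let $\omega$ be a combination as in Lemma 6.1(iii), and let $I$ be a short interval. Summation by parts and Azuma's inequality give, with high probability,
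$$(e^{\mathrm i\delta\omega}-1)\sum_{k\in I}e^{\mathrm i\delta\omega k}\mathfrak m_k=O(\log t).$$
Hence
$$\delta^2\Big|\sum_{k\in I}e^{\mathrm i\delta\omega k}\mathfrak m_k\Big|\le C\delta m^5\log t\le\delta^{1/2}.\tag{7.3}$$
Splitting into short intervals and summing by parts extends this bound, up to a constant, to sums over $l<k$ with monotone weights in $[0,e^{-\delta^2(k-l-1)/4}]$. Each expression below has $O(m^4)$ terms, so its nonresonant terms contribute $O(\delta^{1/3})$.

*Step 2: $\|w\|$ and $\|x\|$ are almost equal.* Squaring (6.2) coordinatewise gives
$$(\zeta_j')^2\doteq\varrho_j\zeta_j^2+e^{-2\mathrm i\delta\sigma_j}\Big[-2\mathrm i\delta\zeta_jb_j+\delta^2\big(-\mathbb E_kb_j^2+(\lambda-1)\sigma_j^2|\zeta_j|^2-2\mathrm i\beta x_j\zeta_j\big)\Big].$$
Iterate up to time $k$ and sum over $j$. The bracket at time $l$ receives the weight $\varrho_j^{k-l-1}$, which has frequency $2\sigma_j$ in $l$. We estimate the contributions in turn.

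- The initial term is $o(1)$ by (7.1).
- The terms $\delta\zeta_jb_j$ form a martingale with increments $O(\delta)$. By Step 1 and (R2), its conditional variances sum to $O(d^{-2/3})=O(\log^{-4/3}t)$. By Freedman's inequality, it is $O(\log^{-1/12}t)$ with high probability.
- The only resonant term arising from $\mathbb E_lb_j^2$ contains $\langle e_j,Qe_j\rangle^2\zeta_j^2$. These terms contribute $O(d^{-2/3})$.
- The terms $|\zeta_j|^2$ are nonresonant after weighting.
- The terms containing $\beta$ contribute at most $C\eta^2$.
- The remainders contribute $o(1)$ by Azuma's inequality.

Thus, for small $\eta$ and large $t$,
$$\big|\|w^k\|^2-\|x^k\|^2\big|\le\Big|\sum_j(\zeta_j^k)^2\Big|\le\eta\mu^2.\tag{7.4}$$

*Step 3: $\|\zeta\|$ is confined.* Apply the same estimates to (6.3). By (R1) and Lemma 6.1(ii), the resonant part of $\Gamma$ is $(\eta^2/2+o(1))\|T\zeta\|^2$. Hence, on every short interval $[k_1,k_2)$,
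$$\|\zeta^{k_2}\|^2-\|\zeta^{k_1}\|^2=\delta^2\sum_{k_1\le k<k_2}\Big(\frac{\eta^2}2\|T\zeta^k\|^2-2\beta(\|x^k\|)\|x^k\|^2\Big)+o(1).$$
Let $\Xi_k=\|\zeta^k\|^2/(2\mu^2)$. If $\Xi_k\ge1-3\eta$, then (7.4) gives $\beta=\eta^2$, and the summand is at most $-\eta^2\mu^2/2$. If $1/2\le\Xi_k\le1-6\eta$, then $\beta=0$, and the summand is at least $\eta^2\mu^2/8$.

Cut any excursion into one of these two regions into intervals of length $\lfloor\delta^{-2}\rfloor$ and one remainder. On each full interval, $\Xi$ moves back toward $[1-6\eta,1-3\eta]$. On the remainder, it moves away by at most $o(1)$. Since $\Xi_0=1-4\eta$, we get
$$1-7\eta\le\Xi_k\le1-2\eta.$$
Together with (7.4), this shows that the stopping condition is never met for $k\le t$.

Finally, (7.2) follows from (7.3), (R1) and Lemma 6.1(ii), because $(1-\theta)(N-1)=\kappa-\eta^2$. ∎

**Theorem 7.2 (Exact worst-case error).** *Let $\kappa=N-1-2\gamma/\rho>0$.*

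(i) *If $\epsilon\sqrt t\to h\in(0,\infty)$, then*
$$\lim_{t\to\infty}\sqrt t\,\mathcal E(t,\epsilon)=\frac{NR^2}{2h}+\frac{\kappa\tau^2\mu^2h}{2N}.$$

(ii) *The infimum of $\mathcal E(t,\epsilon)$ over admissible $\epsilon$ is $(1+o(1))R\tau\mu\sqrt{\kappa/t}$. It is attained asymptotically by $\epsilon=NR/(\tau\mu\sqrt{\kappa t})$.*

*Proof.* (i) By Theorem 5.2, only the lower bound is needed. We use the problem above, with martingales stopped as in Lemma 7.1. The component $\xi$ satisfies
$$\xi^{k+1}-\xi^k=-\frac\epsilon N\big(\tau P_{\mathcal K}QTw^k+o(1)\big),\qquad\mathbb E_k(\xi^{k+1}-\xi^k)=-\frac\epsilon N\nabla G_2(\xi^k).\tag{7.5}$$
By Azuma's inequality, with high probability, for all $j$ and $k_1<k_2\le t$,
$$\Big|\xi_j^{k_2}-\xi_j^{k_1}+\frac\epsilon N\sum_{k_1\le k<k_2}g'(\xi_j^k)\Big|\le\epsilon\sqrt{k_2-k_1}\,\log t.\tag{7.6}$$

Apply (7.6) to the excursions below $-s'/B_G$, where $g'=-s'$. This gives
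$$\xi_j^k\ge-s'/B_G-C\epsilon(\log^2t)/s'.$$
Apply it also to the excursions above $s/B_G$, where $g'=s$. An excursion starting at time zero lasts $O(t^{0.9})$ steps, and later ones have height $O(t^{-0.1}\log^2t)$. Therefore
$$|\xi_j^k|\le R+1\quad(k\le t),\qquad|\xi_j^k|\le t^{-0.09}\quad(t^{0.91}\le k\le t).\tag{7.7}$$

On the whole interval $[0,t]$, (7.6) shows that $g'(\xi_j^k)=-s'$ for only $O(st/s')=O(t^{0.9})$ indices. Hence $\sum_{k<t}s'(\xi_j^k)_-=O(t^{0.4}\log^2t)$. Now use
$$g(a)\ge sa-\frac{s^2}{2B_G},\qquad g'(a)a\le sa+2s'a_-.$$
Summing over $k$ and over the $O(\log^2t)$ coordinates, we obtain
$$t\,\mathcal G(\bar u_t)\ge t\,G_2(\bar\xi_t)\ge\sum_{k<t}\langle\nabla G_2(\xi^k),\xi^k\rangle-o(\sqrt t).\tag{7.8}$$

Expanding $\|\xi^{k+1}\|^2$ gives
$$\frac{2\epsilon}N\sum_{k<t}\langle\nabla G_2(\xi^k),\xi^k\rangle=\|\xi^0\|^2-\|\xi^t\|^2+\sum_{k<t}\mathbb E_k\|\xi^{k+1}-\xi^k\|^2+Y_t,$$
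where $Y_t$ is a martingale. By (7.7), with high probability its conditional variances sum to at most $C\epsilon^2\sum_{k<t}(\|\xi^k\|^2+\epsilon^2)=o(1)$. Thus $Y_t\to0$ in probability. By (7.2), (7.5) and (7.7), with probability $1-o(1)$ the right side is at least
$$R^2+(\kappa-C\eta)\frac{h^2\tau^2\mu^2}{N^2}-o(1).$$
Since $\mathcal G\ge0$, (7.8) gives $\liminf\sqrt t\,\mathcal E(t,\epsilon)\ge\Phi(h)-C\eta$. Let $\eta\to0$.

(ii) The minimum of $\Phi$ is $R\tau\mu\sqrt\kappa$, attained at $h=NR/(\tau\mu\sqrt\kappa)$. By Theorem 6.4(ii), $\sqrt t\,\mathcal E(t,\epsilon)\to\infty$ along any subsequence on which $\epsilon\sqrt t$ tends to $0$ or $\infty$. Statement (i), whose proof applies along subsequences, covers the other limits. ∎

**Remark 7.3 (Iteration complexity).** For $N\ge4$ and the best constant step, SPDC needs $(1+o(1))(N-3)(R\tau\mu/\varepsilon)^2$ iterations to guarantee expected error $\varepsilon$. The count grows with the square of the chosen radius $\mu$, even though the optimal multiplier in the extremal example is zero. For $N\le2$, Theorem 5.1 gives $O(1/\varepsilon)$ iterations, and for $N=3$ it gives $O(\varepsilon^{-5/3})$.

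**Remark 7.4 (Scope).** The exact constant is proved for constant steps and the Euclidean core function. For variable steps and other averages, Theorem 6.4 determines the order but not the constant. We do not determine the optimal exponent in the boundary case $\kappa=0$.
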